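# ROBUST TRAINING AGAINST ADVERSARIAL SUBSETS: A POINTWISE PROOF OF THE APPROXIMATION GUARANTEE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ROGET trains a classifier against an adversary who perturbs an unknown subset of the data. Its main guarantee bounds the worst-case loss for Polyak-Łojasiewicz (PL) objectives by a multiple of the optimum plus an offset. The existing proof combines weak submodularity, the analysis of stochastic distorted greedy, and a convergence argument for stochastic gradient descent. We replace all three by one chain of inequalities. The resulting bound is stronger: it has approximation factor one and holds for every iterate of every run.

The original statement needs a correction. Its printed offset is not the one its proof produces, and we give an instance on which the printed inequality is false. We prove the guarantee with the offset that the original argument supports. The printed form follows whenever the constant $h_{\max}$ in it is large enough.

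## 1 INTRODUCTION

Adversarial training usually prepares a model for an attack on every instance (Madry et al., 2018). An attacker may care about only a few instances, and the learner may not know which. The paper *Robust Training through Adversarially Selected Data Subsets*, cited below as [RT], models this as a game between the model parameters and a subset of the data. Its algorithm, ROGET, alternates between stochastic gradient descent (SGD) and greedy subset selection, following Adibi et al. (2021).

The main theorem of [RT], its Theorem 4, is an approximation guarantee for PL objectives. The proof follows the algorithm. It establishes a weak submodularity property, invokes the distorted greedy theorem of Harshaw et al. (2019), and converts that theorem to a multiplicative bound. It then analyzes each SGD phase and sums the errors over all rounds. Besides the two theorems, this takes one proposition and five lemmas. We know of no other proof. Appendix A reviews related work.

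### 1.1 OUR CONTRIBUTIONS

**A pointwise proof.** Let $F(\theta,S)$ be the training loss, let $\theta_S$ minimize it for a fixed subset $S$, and let $\mathrm{OPT}$ be the min-max value. The entire argument is
$$F(\theta,S)-\mathrm{OPT}\;\le\; F(\theta,S)-F(\theta_S,S)\;\le\;\frac{\|\nabla F(\theta,S)\|^2}{\sigma}\;\le\;\frac{4L^2\theta_{\max}^2}{\sigma}.$$
The three steps use the definition of $\mathrm{OPT}$, the PL condition, and smoothness on a bounded domain. The last two also occur in [RT], where they bound the initial error of an SGD phase. Our observation is that they already imply the final guarantee (Theorems 1 and 2). They also imply the finite-time estimate behind it, for every step size (Proposition 3).

**A correction of the statement.** The offset printed in [RT] is $2L^2h_{\max}/\sigma$, where $h_{\max}$ bounds the model's output. This constant never enters the proof there. That proof yields $4L^2\theta_{\max}^2/\sigma$ once a dropped square is restored (Appendix B). We show that the printed version is false in general, and that the conventions we make explicit about minimizers and expectations are also needed (Proposition 4).

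## 2 PROBLEM FORMULATION

**Model, adversary and loss.** We use the notation of [RT]. The training data are $\{(x_i,y_i)\}_{i\in D}$, the model is $h_\theta$ with $\theta\in\Theta$, and $\ell\ge0$ is the cross entropy loss. The adversary uses a perturbation map $a_\phi$ with $\phi\in\Phi$ and pays a cost $C$. On a subset $S$ it plays
$$\phi^*(\theta,S)\in\operatorname*{argmax}_{\phi\in\Phi}\sum_{i\in S}\big[\ell(h_\theta(a_\phi(x_i)),y_i)-\mu\, C(a_\phi(x_i),x_i)\big].\tag{1}$$

**The training problem.** For a weight $\rho\ge0$ and a budget $b$, define
$$F(\theta,S)=\frac1{|D|}\Big[\sum_{i\in S}\ell\big(h_\theta(a_{\phi^*(\theta,S)}(x_i)),y_i\big)+\rho\sum_{i\in D\setminus S}\ell(h_\theta(x_i),y_i)\Big],$$
$$\mathrm{OPT}=\min_{\theta\in\Theta}\max_{|S|\le b}F(\theta,S).$$
A set is *feasible* if $|S|\le b$. Maxima over $S$ range over feasible sets, and gradients are taken in $\theta$.

**The algorithm.** ROGET starts from a parameter $\hat\theta_0$ and the set $\hat S_0=\emptyset$. In round $t=1,\dots,T$, it obtains $\hat\theta_t$ by $k$ SGD steps of size $\eta$ on $F(\cdot,\hat S_{t-1})$. Each step uses one uniformly random summand. It then selects a feasible set $\hat S_t$ by stochastic distorted greedy, each step of which examines a random subset $B\subseteq D$. As in [RT], the iterates are taken to lie in $\Theta$.

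## 3 PROPOSED APPROACH

We first bound $F$ on its whole domain and then deduce the guarantee for ROGET. All proofs are in Appendix C.

### 3.1 POINTWISE CHARACTERIZATION OF $F$

**Assumptions 1.**

**(1) Bounded parameters.** $\|\theta\|\le\theta_{\max}$ for all $\theta\in\Theta$.

**(2) Smoothness.** For each $S$, the gradient $\nabla F(\cdot,S)$ is $L$-Lipschitz on $\Theta$, where $L>0$.

**(3) PL condition.** There are $\sigma>0$ and $p\in\{1,2\}$ such that each $F(\cdot,S)$ has a minimizer $\theta_S\in\Theta$ with $\nabla F(\theta_S,S)=0$, and
$$\|\nabla F(\theta,S)\|^p\ge\sigma\,[F(\theta,S)-F(\theta_S,S)]\qquad\text{for all }\theta\in\Theta.$$

The usual PL condition has $p=2$, and this is what the proof in [RT] uses. The statement there is printed with $p=1$, so we cover both. Put
$$\Delta=(2L\theta_{\max})^p/\sigma .$$

**Theorem 1.** *Under Assumptions 1, $F(\theta,S)\le \mathrm{OPT}+\Delta$ for every $\theta\in\Theta$ and every feasible $S$.*

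### 3.2 APPROXIMATION GUARANTEES

We list the remaining hypotheses of [RT] because they define its approximation factor and our counterexamples must satisfy them. The proof of Theorem 2 uses only the last inequality in the list.

**Assumptions 2.**

**(1) Lipschitz bounds.** The loss is $L_h$-Lipschitz in the model's output, $h_\theta$ is $L_x$-Lipschitz in $x$, and $a_\phi$ is $L_\phi$-Lipschitz in $\phi$.

**(2) Stability.** $\|\phi^*(\theta,S\cup\{i\})-\phi^*(\theta,S)\|\le\beta/|S|$.

**(3) Cost.** $C$ is a metric, $C(x,x')\le q\|x-x'\|$, and $C(a_{\phi^*(\theta,S)}(x_i),x_i)>C_{\min}>0$.

**(4) Boundedness.** $\|\phi\|\le\phi_{\max}$, $\|\nabla F\|\le\nabla_{\max}$, $\ell<\ell_{\max}$ and $\|h_\theta\|<h_{\max}$.

**(5) Regularization.** For a regularizer $R$ and constants $\lambda>\lambda_{\min}>0$,
$$\ell^*:=\min_{x,y,\theta}\,[\lambda_{\min}R(\theta)+\ell(h_\theta(x),y)]-2q\mu\beta L_\phi>0.$$

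**(6) Parameter ranges.** $|B|=(|D|/b)\log(1/\delta)$ with $\delta>0$. With
$$\gamma^*=\frac{\ell^*}{\ell^*+2L_hL_xL_\phi\phi_{\max}+3q\mu\beta L_\phi},\qquad w=e^{-\gamma^*}+\delta,$$
we have
$$w<1,\qquad C_{\min}>\frac{\lambda\theta_{\max}^2w}{1-w},\qquad \rho<\frac{C_{\min}(w^{-1}-1)-\lambda\theta_{\max}^2}{\ell_{\max}}.\tag{2}$$

Set $\kappa=C_{\min}/(\lambda\theta_{\max}^2+\rho\ell_{\max}+C_{\min})$ and $\alpha=1-w/\kappa$. The guarantee with offset $A$ reads
$$\min_t\mathbb E[F(\hat\theta_t,\hat S_T)]\;\le\;\max_S\min_t\mathbb E[F(\hat\theta_t,S)]\;\le\;\alpha^{-1}(\mathrm{OPT}+A+\epsilon).\tag{3}$$
Here $1\le t\le T$, and the leftmost term is the function $S\mapsto\min_t\mathbb E[F(\hat\theta_t,S)]$ evaluated at $\hat S_T$. Theorem 4 of [RT] asserts (3) for $\eta=1/(kT)$, $T=O(1/(k\epsilon))$ and $A=2L^2h_{\max}/\sigma$.

**Theorem 2** (Theorem 4 of [RT], corrected and strengthened)**.** *Under Assumptions 1 and 2, inequality (3) holds for every $A\ge\Delta$, every $\epsilon\ge0$, and all $\eta,k,T$. Moreover, in every run and for every $t$,*
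$$F(\hat\theta_t,\hat S_T)\le\max_SF(\hat\theta_t,S)\le\mathrm{OPT}+\Delta\le\alpha^{-1}(\mathrm{OPT}+A+\epsilon).\tag{4}$$

For $p=2$ the offset is $\Delta=4L^2\theta_{\max}^2/\sigma$. The inequality holds exactly as printed in [RT] whenever $h_{\max}\ge2\theta_{\max}^2$ (for $p=2$) or $h_{\max}\ge\theta_{\max}/L$ (for $p=1$). The hypotheses use $h_{\max}$ only as an upper bound, so it can always be chosen this large.

By (4), the final bound in (3) also applies to the leftmost term when that expectation averages over $\hat S_T$ as well.

The appendix of [RT] derives a finer estimate, in which the offset decays with the length $k\eta$ of an SGD phase. This too holds pointwise.

**Proposition 3.** *Under Assumptions 1 with $p=2$, suppose that $\|\nabla F\|\le\nabla_{\max}$. Then for all $\theta\in\Theta$, feasible $S$ and $k,\eta\ge0$,*
$$F(\theta,S)\le\mathrm{OPT}+e^{-k\eta\sigma}\Delta+k\eta\nabla_{\max}^2 .$$

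For comparison, [RT, Eq. (48)], with the square restored, bounds $\alpha T^{-1}\sum_t\mathbb E[F(\hat\theta_t,S)]$ by the larger quantity
$$\mathrm{OPT}+e^{-k\eta\sigma}\Delta+6k\eta\nabla_{\max}^2+\frac{L\eta\nabla_{\max}^2}{2\sigma}.$$

### 3.3 NECESSITY OF THE CORRECTIONS

**Proposition 4.** *Let $\eta=1/(kT)$ and $0\le\epsilon\le1$.*

*(1) There is an instance satisfying Assumptions 1, for both values of $p$, and Assumptions 2, on which the second inequality in (3) with $A=2L^2h_{\max}/\sigma$ fails for all $k,T\ge1$.*

*(2) If the condition $\nabla F(\theta_S,S)=0$ is dropped, that inequality can also fail with $A=\Delta$.*

*(3) If the leftmost expectation in (3) averages over $\hat S_T$ as well, the first inequality can fail under Assumptions 1 and 2.*

## 4 CONCLUSION

Once its offset is corrected, the PL guarantee for ROGET follows from smoothness, the PL condition and the diameter of the parameter space. It holds at every parameter, including the initial one, so it does not distinguish ROGET from other training methods. A guarantee that does so would need a smaller offset. Our argument does not address the separate result for convex losses [RT, Theorem 5], which has no fixed offset, or the experiments in [RT].

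## REFERENCES

[RT] *Robust Training through Adversarially Selected Data Subsets.* Manuscript; the version cited names no authors.

A. Adibi, A. Mokhtari and H. Hassani. Minimax optimization: The case of convex-submodular. arXiv:2111.01262, 2021.

C. Harshaw, M. Feldman, J. Ward and A. Karbasi. Submodular maximization beyond non-negativity: Guarantees, fast algorithms, and applications. ICML, 2019.

H. Karimi, J. Nutini and M. Schmidt. Linear convergence of gradient and proximal-gradient methods under the Polyak-Łojasiewicz condition. arXiv:1608.04636, 2016.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. ICLR, 2018.

L. M. Nguyen, P. H. Nguyen, M. van Dijk, P. Richtárik, K. Scheinberg and M. Takáč. SGD and Hogwild! Convergence without the bounded gradients assumption. ICML, 2018.

B. T. Polyak. Gradient methods for minimizing functionals. Zh. Vychisl. Mat. Mat. Fiz. 3, 1963.

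# APPENDIX

## A RELATED WORK

**Min-max problems over subsets.** Adibi et al. (2021) analyze alternating gradient and greedy steps for convex-submodular objectives. They use the classical max-min inequality to pass from approximate saddle points to approximate min-max solutions, and our first step is the same inequality. Harshaw et al. (2019) introduce distorted greedy for a weakly submodular function minus a modular one. The proof in [RT] combines these approaches through its Theorems 2 and 3, Proposition 6, and Lemmas 7, 8 and 12–14. We invoke none of these results.

**The PL condition.** The condition goes back to Polyak (1963), and Karimi et al. (2016) analyze SGD under it. Bounding suboptimality through the PL condition and smoothness is standard, and it appears in [RT, Eqs. (121)–(123)]. Nguyen et al. (2018) note that strong convexity and bounded gradients together bound the suboptimality at every point. Proposition 3 uses the PL form of that observation.

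## B EXPLANATION OF THE ASSUMPTIONS

Everything in Assumptions 1 is used by the original proof. Equation numbers in this appendix refer to [RT].

**Minimizers and iterates.** The PL condition is normally defined relative to an attained unconstrained minimum, at which the gradient vanishes (Karimi et al., 2016). The justification of Eq. (122) uses $\nabla F(\theta_S,S)=0$ explicitly. Eq. (123) uses the bound $\theta_{\max}$ for both $\theta_S$ and the current iterate.

**The exponent.** The gradient norm is unsquared in the statement of Theorem 4. It is squared where the condition is applied, in Eqs. (114) and (121).

**The offset.** Eq. (122) bounds $\|\nabla F(\theta,S)\|^2$ by $L\|\theta-\theta_S\|^2$. The reason given is $\|\nabla F(\theta,S)\|\le L\|\theta-\theta_S\|$, which yields the factor $L^2$. The constant $4L\theta_{\max}^2/\sigma$ carried from there to Eqs. (48)–(49) should therefore be $4L^2\theta_{\max}^2/\sigma$. This is our $\Delta$ for $p=2$.

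## C PROOFS OF THE TECHNICAL RESULTS IN SECTION 3

### C.1 THE MAIN GUARANTEE: THEOREMS 1 AND 2

*Proof of Theorem 1.* Fix a feasible $S$. For every $\theta'\in\Theta$ we have $F(\theta_S,S)\le F(\theta',S)\le\max_{S'}F(\theta',S')$, so $F(\theta_S,S)\le\mathrm{OPT}$. Since $\nabla F(\theta_S,S)=0$, the PL condition and smoothness give
$$\sigma\,[F(\theta,S)-\mathrm{OPT}]\le\|\nabla F(\theta,S)-\nabla F(\theta_S,S)\|^p\le(L\|\theta-\theta_S\|)^p\le(2L\theta_{\max})^p.\qquad\square$$

*Proof of Theorem 2.* The bound on $\rho$ in (2) rearranges to $w<\kappa$, so $0<\alpha<1$. Together with $\mathrm{OPT}\ge0$ and Theorem 1, this proves (4). Taking expectations gives the second inequality in (3). The first holds because $\hat S_T$ is feasible. $\square$

### C.2 THE FINITE-TIME BOUND: PROPOSITION 3

*Proof.* Let $d=F(\theta,S)-F(\theta_S,S)\ge0$ and $u=k\eta\sigma$. As above, $d\le\Delta$. The PL condition also gives $d\le\nabla_{\max}^2/\sigma$. Since $1-e^{-u}\le u$,
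$$F(\theta,S)-\mathrm{OPT}\le d=e^{-u}d+(1-e^{-u})d\le e^{-u}\Delta+u\nabla_{\max}^2/\sigma.\qquad\square$$

### C.3 THE COUNTEREXAMPLES: PROPOSITION 4

**Proof sketch.** The step sizes sum to one. If we stretch the parameter space, the iterates barely change the loss, while the printed offset tends to zero.

*Proof.* **Construction.** Let $r\ge32$ and $0<\tau\le1/20$, and take $\Theta=[-r,r]$. For $x=(s,z)\in\mathbb R^2$, let $\bar s$ be $s$ clipped to $[0,1]$ and let $\bar z$ be $z$ clipped to $[-1,1]$. Define
$$g(\theta,x)=1+2\bar s+4(1+\bar z\theta/r)^2\in[1,19].$$
The labels are $0$ and $1$, and the model assigns probability $h_\theta(x)=e^{-g(\theta,x)}$ to label $1$. The cross entropy equals $g$ for label $1$ and lies in $[e^{-19},19]$ for either label. Every training instance has label $1$ and features $(0,1)$ or $(0,-1)$.

Let $a_\phi(x)=x+(\phi,0)$ with $\Phi=[0,\tau]$, let $C$ be the Euclidean distance, and let $\mu=1$. Each summand in (1) increases in $\phi$ with slope $1$. We may therefore take $\phi^*\equiv\tau$, including for $S=\emptyset$. Finally, set
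$$R(\theta)=\theta^2,\qquad\lambda=2\lambda_{\min}=\tau^2/r^2,\qquad\rho=\tau^2.$$

**Checking Assumptions 1.** Up to an additive constant, $F(\cdot,S)$ is a nonnegative combination of the two functions $4(1\pm\theta/r)^2$, with total weight in $[\rho,1]$. Hence
$$F(\theta,S)=F(\theta_S,S)+c_S(\theta-\theta_S)^2,\qquad\theta_S\in\Theta,\qquad 4\rho/r^2\le c_S\le4/r^2.$$
We can take $\theta_{\max}=r$, $L=8/r^2$ and $\nabla_{\max}=16/r$. For the gap $d=c_S(\theta-\theta_S)^2$ we have $|\nabla F|^2=4c_Sd$ and $|\nabla F|\ge d/r$. Thus $\sigma=16\rho/r^2$ works for both values of $p$.

**Checking Assumptions 2.** Items (1)–(4) hold with
$$L_h=e^{19},\quad L_x=18,\quad L_\phi=q=1,\quad\beta=\phi_{\max}=\tau,\quad C_{\min}=\tau/2,\quad\ell_{\max}=20,\quad h_{\max}=1.$$
Consequently,
$$\ell^*\ge e^{-19}-2\tau,\qquad\gamma^*=\frac{\ell^*}{\ell^*+(36e^{19}+3)\tau},\qquad\alpha=1-(e^{-\gamma^*}+\delta)(1+42\tau).$$
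For small $\tau$, item (5) holds. Also $\gamma^*\to1$ as $\tau\to0$, uniformly in $r$. The condition $\alpha>0$ says that
$$(1-w)C_{\min}>w(\lambda\theta_{\max}^2+\rho\ell_{\max}),$$
which implies all three inequalities in (2).

**Part (1).** Let $D$ consist of $n$ instances with features $(0,1)$. Set $b=n$ and $\delta=\tau=e^{-n}$, so that $|B|=n$. As $n\to\infty$, we have $\alpha\to1-1/e>5/8$ uniformly in $r$. Fix $n$ so large that the assumptions hold and $\alpha\ge5/8$ for every $r\ge32$.

At every $\theta$ the worst set is $D$, and
$$F(\theta,D)=1+2\tau+4(1+\theta/r)^2,\qquad\mathrm{OPT}=1+2\tau\le1.1.$$
Start at $\hat\theta_0=r$. Whichever sets are selected, an SGD step multiplies $\theta+r$ by $1-8\eta/r^2$ or by $1-8\rho\eta/r^2$. Both factors lie in $(0,1)$, so the iterates stay in $\Theta$. There are $kT=1/\eta$ steps in total, so Bernoulli's inequality gives $\hat\theta_t+r\ge2r(1-8/r^2)$. Therefore
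$$\max_S\min_t\mathbb E[F(\hat\theta_t,S)]\ge1+16(1-8/r^2)^2>16.$$
The printed offset is $2L^2h_{\max}/\sigma=8/(\rho r^2)$, which is at most $1$ for large $r$. The right side of (3) is then at most $\frac85(1.1+1+1)<5$.

**Part (2).** In the instance of Part (1), replace $4(1+\bar z\theta/r)^2$ by $8(1+\bar z\theta/r)$. The verification of Assumptions 2 and the value of $\mathrm{OPT}$ are unchanged.

Each $F(\cdot,S)$ is now affine, with slope in $[8\rho/r,8/r]$, and it varies by at most $16$ on $\Theta$. The PL inequality relative to the minimizer $-r$ holds with $\sigma=(8\rho/r)^p/16$. Every $L>0$ is a smoothness constant, so we can choose $L$ with $\Delta\le1$. The right side of (3) is again below $5$.

The iterates start at $r$ and move left by at most $8/r$ in total. Hence $F(\hat\theta_t,D)\ge17-64/r^2>16$ for every $t$.

**Part (3).** Return to the quadratic model, with two instances $x_\pm=(0,\pm1)$. Take $b=1$ and $\delta=1/e$, so that $B=D$. As $\tau\to0$ we have $\alpha\to1-2/e>0$, so the assumptions hold for small $\tau$. Let $k=T=1$ and $\hat\theta_0=0$. Then $\hat\theta_1=\pm8\rho/r$ with equal probability.

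Write $g_i=g(\hat\theta_1,x_i)$. With $b=1$, the greedy procedure of [RT, Algorithm 1] selects the instance with the largest score, provided that score is nonnegative. The score of instance $i$ is
$$\tfrac12\big[\gamma'(\lambda R(\hat\theta_1)+g_i+2\tau)-\lambda R(\hat\theta_1)-\rho g_i\big]$$
for a constant $\gamma'\ge1$. It is positive and increasing in $g_i$. Also,
$$F(\hat\theta_1,\{i\})=F(\hat\theta_1,\emptyset)+\tau+\tfrac12(1-\rho)g_i.$$
Thus $\hat S_1$ is the unique feasible maximizer of $F(\hat\theta_1,\cdot)$. This maximizer changes with the sign of $\hat\theta_1$, so under the joint expectation
$$\mathbb E[F(\hat\theta_1,\hat S_1)]=\mathbb E\big[\max_SF(\hat\theta_1,S)\big]>\max_S\mathbb E[F(\hat\theta_1,S)].\qquad\square$$
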